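# Global iteration bounds and exact local rates of Newton-like methods for matrices of arbitrary Jordan structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a degenerate spectrum can slow down Newton's method for an eigenpair (inverse iteration with a fixed normalization vector) and the two-sided Rayleigh quotient iteration, in exact arithmetic. Let $A$ be any complex matrix of order $n$ with $\|A\|\le1$, and let the starting vector be complex Gaussian. We show that both methods produce a shift with backward error at most $\varepsilon$ within $O(n\log(2n/\varepsilon))$ steps on average. The constant is absolute, so the bound is independent of gaps, eigenvector conditioning and Jordan structure. It concerns the first accurate shift; we do not prove that the whole sequence converges. We then find the exact local rates at a defective eigenvalue of a matrix. If the longest Jordan chain has length $m\ge2$ and the start satisfies explicit smallness and angle conditions, then Newton's method and Rayleigh quotient iteration converge with the ratio $r\in(0,1)$ given by $r^{m-1}+r=1$. Nonlinear problems behave differently. For a single chain of length $m\ge4$, under a nondegeneracy condition, only every second Newton step makes progress from generic nearby starts. For $m=3$ the eigenvalue can repel such starts.

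**Key words.** degenerate eigenvalues, Jordan chains, Newton's method, inverse iteration, Rayleigh quotient iteration, complexity, pseudospectra

**AMS subject classifications.** 65F15, 65H17, 65Y20, 15A18.

## 1. Introduction

This paper concerns single-vector Newton-like methods for the eigenvalue problem

$$T(\lambda)v=0,\qquad v\in\mathbb C^n\setminus\{0\},\tag{1.1}$$

where $T$ is a holomorphic matrix function. Our main results are for $T(\mu)=\mu I-A$, with no assumption on the spectrum of $A$. An eigenvalue is *degenerate* if its algebraic multiplicity exceeds one, and *defective* if it has a Jordan chain of length at least two.

Newton's method applied to (1.1) and a normalization $u^*v=1$ is a form of inverse iteration [18]. It converges quadratically near a simple eigenpair. At a degenerate eigenpair its Jacobian is singular. Szyld and Xue [20] studied this situation using the theory of singular roots of Decker, Keller and Kelley [8]. Under additional assumptions, they found that Newton-like methods keep their usual order at semi-simple eigenvalues and converge linearly at defective ones. They did not determine the linear rate, and their treatment of several Jordan chains is partly heuristic. For a double defective eigenvalue, Newton's method is known to have ratio $1/2$; see Jarlebring [13]. The study of Rayleigh quotient methods at defective eigenvalues goes back to Ostrowski [15].

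These results hold in neighborhoods that depend on the spectral structure, and they give no uniform information about nearly degenerate matrices. The classical global results concern Rayleigh quotient iteration for Hermitian and normal matrices [16, 17]. That iteration fails on open sets of real nonsymmetric matrices and real starts [5].

For general matrices, polynomial complexity has been proved for algorithms designed for the purpose. One approach is homotopy continuation, with an average-case and smoothed analysis [1]. Another first perturbs the matrix to remove the degeneracy [2, 6, 7]. A third uses special shifting strategies, whose bounds involve the eigenvector condition number unless the matrix is perturbed [3, 4]. We know of no bound for a classical Newton-like iteration that is uniform over all matrices.

Our main purpose is to prove such a bound. Let $\|A\|\le1$, and run Newton's method from a complex Gaussian vector, with no damping, restarting or perturbation of $A$. We show in Theorem 3.4 that its shifts $\mu_j$ satisfy

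$$\Pr\Big\{\min_{j\le k}\sigma_{\min}(\mu_jI-A)>\varepsilon\Big\}\le 2^{-k}\Big(\frac{10^3kn}{\varepsilon}\Big)^{4n},\qquad k\ge1,\quad 0<\varepsilon\le1.$$

For the two-sided Rayleigh quotient iteration, $2^{-k}$ can be replaced by $3^{-k}$. Thus backward error $\varepsilon$ is reached in $O(n\log(2n/\varepsilon))$ steps on average. A shift within $\varepsilon$ of an exact eigenvalue appears in $O(n^2\log(3/\varepsilon))$ steps on average, however ill-conditioned the eigenvalues are.

We complement this with the exact local rates for every Jordan structure of a matrix, under explicit conditions on the start (Theorem 4.3). These rates show that the factor $n^2$ above cannot be reduced below order $n/\log n$. We also show that the local behavior changes for nonlinear $T$. In particular, a triple eigenvalue of a quadratic problem can repel Newton's method (Theorem 5.1).

The scope of the global bound should be kept in mind. It assumes exact arithmetic and a random complex start. It controls the first accurate shift, and the eigenvector is then obtained from one more solve with that shift. It does not cover the ordinary Rayleigh quotient $x^*Ax/x^*x$. It is a guarantee for existing methods, and does not improve the operation counts of [2, 7].

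Section 2 reviews the algorithms. Section 3 proves the global bound, and Section 4 the local rates. Section 5 treats nonlinear problems, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Lambda$ for the spectrum of $A$. Put

$$R(\mu)=(\mu I-A)^{-1},\qquad \sigma(\mu)=\sigma_{\min}(\mu I-A).$$

The number $\sigma(\mu)$ is the backward error of $\mu$, that is, the least $\|E\|$ for which $\mu$ is an eigenvalue of $A+E$. A *Gaussian* vector in $\mathbb C^n$ has density $\pi^{-n}e^{-\|x\|^2}$.

### 2.1. Newton-like algorithms

Fix $u\ne0$ and scale $x_0$ so that $u^*x_0=1$. Newton's method for $T(\mu)x=0$, $u^*x=1$ is

$$T(\mu_k)x_{k+1}=(\mu_k-\mu_{k+1})T'(\mu_k)x_k,\qquad u^*x_{k+1}=1.\tag{2.1}$$

For $T(\mu)=\mu I-A$, multiplying by $u^*$ gives $\mu_{k+1}=u^*Ax_{k+1}$. Up to the scaling of $x_k$, (2.1) is therefore the case $y_k=u$ of

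$$x_{k+1}=R(\mu_k)x_k,\qquad \mu_{k+1}=\frac{y_{k+1}^*Ax_{k+1}}{y_{k+1}^*x_{k+1}}.\tag{2.2}$$

With general auxiliary vectors $y_k$, (2.2) is the Rayleigh functional iteration. It is equivalent to the single-vector Jacobi–Davidson method whenever the latter is well defined [20, Section 2.3]. The choice $y_k=x_k$ is Rayleigh quotient iteration (RQI). The choice $y_0=u$, $y_{k+1}^*=y_k^*R(\mu_k)$ is the two-sided RQI [15, 16].

Let $p=2$ for the two-sided RQI and $p=1$ otherwise. For Newton's method and the two-sided RQI,

$$\mu_{k+1}=\frac{u^*A\prod_{j=0}^kR(\mu_j)^p\,x_0}{u^*\prod_{j=0}^kR(\mu_j)^p\,x_0}.\tag{2.3}$$

The iteration ends successfully if a shift is an eigenvalue. It *breaks down* if a denominator vanishes.

Multiplying $T$ on the left by a constant nonsingular matrix does not change (2.1). Our results on Newton's method therefore apply to a pencil $\mu B-A$ with $B$ nonsingular, through the matrix $B^{-1}A$. This includes the companion linearization of any matrix polynomial with nonsingular leading coefficient.

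### 2.2. Perturbed orbits

A periodic orbit of a holomorphic map is *attracting* if the derivative of the return map has spectral radius less than one. Sections 4 and 5 use the following standard fact.

**Lemma 2.1.** *Suppose that the orbit $s^{(k+1)}=\Psi(s^{(k)})$ converges to an attracting periodic orbit, and that $\Psi$ is holomorphic near its closure. For every $\alpha>0$ there is $\alpha'>0$ with the following property. Any finite or infinite sequence with*

$$\|t^{(0)}-s^{(0)}\|\le\alpha',\qquad \|t^{(k+1)}-\Psi(t^{(k)})\|\le\alpha'$$

*satisfies $\|t^{(k)}-s^{(k)}\|\le\alpha$. If in addition $t^{(k+1)}-\Psi(t^{(k)})\to0$, then $t^{(k)}-s^{(k)}\to0$.*

*Proof.* In suitable norms, one for each point of the periodic orbit, $\Psi$ contracts distances near that orbit by a factor $\theta<1$. Continuity handles the fixed number of steps needed to reach this neighborhood. From then on, the distances $e_k$ between the two sequences satisfy $e_{k+1}\le\theta e_k+C\|t^{(k+1)}-\Psi(t^{(k)})\|$. Both claims follow. □

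## 3. A global bound for arbitrary matrices

The analysis has three steps. In step 1, we view (2.3) as a map on a commutative group and show that taking preimages shrinks volume by a fixed factor. In step 2, we show that the states reachable through $k$ inaccurate shifts occupy a volume that grows only polynomially in $k$. In step 3, we compare the two estimates.

Throughout this section, $\|A\|\le1$ and $0<\varepsilon\le1$. We may assume that $A$ is not a multiple of $I$, since otherwise the first quotient is already an eigenvalue.

### 3.1. Expansion of volume

Let $\mathcal A$ be the algebra of polynomials in $A$, and $\mathcal A_0$ its subspace of matrices with trace zero. Put $\nu=\dim_{\mathbb C}\mathcal A_0\le n-1$. The projection $\Pi X=X-n^{-1}(\operatorname{tr}X)I$ onto $\mathcal A_0$ does not increase the Frobenius norm.

Let $\mathcal G$ be the group of invertible elements of $\mathcal A$ modulo nonzero scalars. We use the same symbol for a matrix and its class. The group is connected and commutative. The maps $X\mapsto ge^X$, with $X\in\mathcal A_0$ small, are charts whose transition maps are translations. Lebesgue measure in these charts defines a translation-invariant measure $\operatorname{vol}$ on $\mathcal G$. Set

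$$\mathcal B_t=\{e^X:\ X\in\mathcal A_0,\ \|X\|_F\le t\}\subset\mathcal G.$$

Then $\mathcal B_t^{-1}=\mathcal B_t$ and $\mathcal B_s\mathcal B_t\subset\mathcal B_{s+t}$. After normalizing the measure,

$$\operatorname{vol}\mathcal B_t\le t^{2\nu},\qquad\text{with equality for }t\le1.\tag{3.1}$$

For the equality, suppose that $X\in\mathcal A_0$, $\|X\|_F\le2$ and $e^X$ is scalar. The eigenvalues of $X$ differ by multiples of $2\pi i$, so they coincide, and hence vanish. A nilpotent matrix with scalar exponential is zero. Thus the exponential map is injective on the unit ball.

For a nonzero linear functional $\ell$ on $\mathcal A$, define

$$\rho(g)=\frac{\ell(Ag)}{\ell(g)},\qquad \Theta(g)=g\,R(\rho(g))^p.\tag{3.2}$$

The domain of $\Theta$ is the open set of $g\in\mathcal G$ with $\ell(g)\ne0$ and $\rho(g)\notin\Lambda$.

**Lemma 3.1.** *For every Borel set $E\subset\mathcal G$,*

$$\operatorname{vol}\Theta^{-1}(E)\le\frac{\operatorname{vol}E}{p+1}.$$

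*Proof.* Fix $g$ in the domain and let $\mu=\rho(g)$. The derivative of $X\mapsto\rho(ge^X)$ at $0$ is

$$L(X)=\frac{\ell\big((A-\mu I)gX\big)}{\ell(g)}.$$

We have $L(I)=0$ and $L(R(\mu))=-1$. Since all the matrices commute,

$$\Theta(ge^X)=\Theta(g)\exp\big(X-pL(X)\,\Pi R(\mu)+O(\|X\|^2)\big)\quad\text{in }\mathcal G.$$

The derivative of $\Theta$ is thus a rank-one modification of the identity on $\mathcal A_0$. Its complex determinant is

$$1-pL(\Pi R(\mu))=p+1.$$

Hence the real Jacobian is $(p+1)^2$ at every point of the domain.

Now suppose that $\Theta(g)=g'$. Then $g=(\mu I-A)^pg'$, where $\mu=\rho(g)$ satisfies

$$\ell\big((\mu I-A)^{p+1}g'\big)=0.$$

Unless $g'$ lies in the null set $\{\ell=0\}$, this is a polynomial equation of degree $p+1$ in $\mu$. Almost every $g'$ therefore has at most $p+1$ preimages. The change of variables formula gives

$$(p+1)^2\operatorname{vol}\Theta^{-1}(E)=\int_E\#\Theta^{-1}(g')\,d\operatorname{vol}(g')\le(p+1)\operatorname{vol}E.\qquad□$$

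*Remark.* For $p=1$ and a matrix of order two with distinct eigenvalues, $\Theta$ is generically the squaring map. This is the classical description, due to Schröder and Cayley, of Newton's method for a quadratic. Viewing shifted iterations as translations is familiar from the QR algorithm and the Toda flow [9]. Working in $\mathcal A$ avoids an eigenvector basis, so the lemma holds for every Jordan structure.

### 3.2. The states reachable through inaccurate shifts

Let $S=\{\mu:\sigma(\mu)>\varepsilon\}$, the complement of the $\varepsilon$-pseudospectrum. Put

$$M=\sqrt n/\varepsilon,\qquad N(\mu)=\|R(\mu)\|_F,\qquad U=\{\mu\notin\Lambda:\ N(\mu)<8M\}.$$

We have $N\le M$ on $S$, and also on $\{|\mu|\ge2\}$. In particular, $U$ has exactly one unbounded component.

Shifts in the same component of $U$ will be shown to give elements of $\mathcal G$ at a controlled distance. Different components may be separated by regions where the resolvent is enormous, so we first count the components that matter.

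**Lemma 3.2.** *At most $2n-1$ components of $U$ meet $S$.*

*Proof.* Let $\Gamma$ be a matrix of independent standard complex Gaussians, and let $q(\mu)=\operatorname{tr}(\Gamma R(\mu))$. Almost surely, $q$ is a nonzero polynomial of degree at most $n-1$ divided by $\det(\mu I-A)$. It therefore has at most $n-1$ zeros in $U$.

For each $\mu\notin\Lambda$, the quotient $q(\mu)/N(\mu)$ is a standard complex Gaussian. Hence

$$\xi(\mu)=\log\frac{|q(\mu)|}{N(\mu)}$$

has a mean independent of $\mu$, and variance $\pi^2/24$.

Let $W$ be a bounded component of $U$ containing a point $\mu_*\in S$. Let $V$ be the component of $\{N<7M\}$ containing $\mu_*$. Since $N\to\infty$ at the eigenvalues, $\overline V$ is a compact subset of $W$, and $N=7M$ on $\partial V$. Let $\omega$ be the harmonic measure of $V$ at $\mu_*$. By Minkowski's inequality, the random variable

$$Y=\xi(\mu_*)-\int_{\partial V}\xi\,d\omega$$

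has mean zero and variance at most $\pi^2/6$.

If $q$ has no zero in $W$, then $\log|q|$ is harmonic near $\overline V$, and so

$$Y=\log(7M)-\log N(\mu_*)\ge\log7.$$

By Chebyshev's inequality, this has probability at most $\pi^2/(6\log^27)<1/2$. Each such $W$ thus contains a zero of $q$ with probability greater than $1/2$. Taking expectations shows that there are at most $2(n-1)$ of them. The unbounded component adds one. □

**Lemma 3.3.** *Let $t=2\cdot10^4n/\varepsilon^2$. The set $\{\mu I-A:\mu\in S\}\subset\mathcal G$ is covered by at most $2n-1$ translates of $\mathcal B_t$. Consequently, for $k\ge1$, all elements*

$$g\prod_{j=1}^kR(\mu_j)^p,\qquad g\in\mathcal B_1,\quad \mu_1,\dots,\mu_k\in S,$$

*lie in a compact set $E_k$ with $\operatorname{vol}E_k\le(k+1)^{2n}(3kt)^{2\nu}$.*

*Proof.* Put $h=1/(16M)$. If $\mu\in U$ and $|\mu'-\mu|\le h$, then

$$(\mu'I-A)R(\mu)=I+(\mu'-\mu)R(\mu),\qquad \|(\mu'-\mu)R(\mu)\|_F\le\tfrac12.$$

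The logarithmic series shows that this element lies in $\mathcal B_1$.

Let $W$ be a component of $U$, and let $W'=W\cap\{|\mu|\le2\}$. The set $W'$ is connected. Indeed, it equals $W$ if $W$ is bounded, and otherwise each of its points can be joined within $W'$ to the circle $|\mu|=2$.

Take a maximal $h/2$-separated subset of $W'$. Comparing areas shows that it has at most $(1+8/h)^2\le(129M)^2$ points. The open discs of radius $h/2$ about these points cover $W'$. By connectedness, any two points of $W'$ are joined by a chain in $W'$ with at most $(129M)^2+1$ steps, each of length at most $h$.

For $|\mu|\ge2$, the class of $\mu I-A$ is that of $I-A/\mu$. By the logarithmic series again, it lies in $\mathcal B_{\sqrt n}\subset\mathcal B_M$. Since $(129M)^2+1+2M\le t$, the image of $W$ lies in a single translate of $\mathcal B_t$. Lemma 3.2 now gives the first claim.

For the second claim, assign each $\mu_j$ to one of these translates. The group is commutative, so the product of the corresponding centers depends only on how often each is used. There are at most $(k+1)^{2n}$ possibilities. For each of them, the elements in question lie in one translate of $\mathcal B_{1+pkt}\subset\mathcal B_{3kt}$. Apply (3.1). □

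### 3.3. The iteration bound

Let $K_\varepsilon$ be the first $k\ge0$ with $\sigma(\mu_k)\le\varepsilon$. We set $K_\varepsilon=\infty$ if there is no such $k$, including the case of an earlier breakdown.

**Theorem 3.4.** *Let $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, let $u\ne0$, and let $x_0$ be Gaussian. Let $\mu_0$ be any fixed number, or the quotient $u^*Ax_0/u^*x_0$. For Newton's method ($p=1$) and the two-sided RQI ($p=2$), and for all $k\ge1$ and $0<\varepsilon\le1$,*

$$\Pr\{K_\varepsilon>k\}\le(p+1)^{-k}\Big(\frac{10^3kn}{\varepsilon}\Big)^{4n}.\tag{3.3}$$

*In particular,*

$$\mathbb E K_\varepsilon\le8n\log_2\frac{12000\,n^2}{\varepsilon}+5.\tag{3.4}$$

*Proof.* If $\mu_0$ is fixed, we may assume that $\mu_0\in S$. Let $D\subset\mathbb C^n$ be the set of starts with $K_\varepsilon>k$.

First fix $x\in\mathbb C^n$, and consider the start $x_0=e^Xx$ with $X$ uniformly distributed in the ball $\|X\|_F\le1/n$ of $\mathcal A_0$. Define

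$$\ell(g)=u^*gR(\mu_0)^px\quad\text{if $\mu_0$ is fixed},\qquad \ell(g)=u^*gx\quad\text{otherwise}.$$

This functional does not depend on $X$, and it is nonzero for almost every $x$. Put $g_j=\Theta^j(e^X)$. By (2.3), $\rho(g_j)$ equals $\mu_{j+1}$ in the first case and $\mu_j$ in the second.

A breakdown means that some $g_j$ lies in the null set $\{\ell=0\}$. By Lemma 3.1, this has probability zero. Apart from this event, $e^Xx\in D$ implies $\rho(g_0),\dots,\rho(g_{k-1})\in S$, and hence $g_k\in E_k$. Lemmas 3.1 and 3.3 and (3.1) give

$$\Pr\nolimits_X\{e^Xx\in D\}\le\frac{\operatorname{vol}\Theta^{-k}(E_k)}{\operatorname{vol}\mathcal B_{1/n}}\le(p+1)^{-k}\big(3k(k+1)nt\big)^{2n}.\tag{3.5}$$

We now pass to a Gaussian start. For each $X$ as above, $\det e^X=1$ and $\|e^Xx\|\ge e^{-1/n}\|x\|$. Therefore

$$\Pr\{x_0\in D\}=\int\mathbf 1_D(e^Xx)\,\pi^{-n}e^{-\|e^Xx\|^2}dx\le\int\mathbf 1_D(e^Xx)\,\pi^{-n}\exp\big(-e^{-2/n}\|x\|^2\big)dx.$$

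The last weight has total mass $e^2$. Averaging over $X$ and using (3.5), we obtain

$$\Pr\{K_\varepsilon>k\}\le e^2(p+1)^{-k}\big(1.2\cdot10^5k^2n^2/\varepsilon^2\big)^{2n},$$

which implies (3.3).

Finally, $(k/(12n))^{4n}\le e^{k/3}\le2^{k/2}$. The right side of (3.3) is thus at most $2^{-k/2}(12000n^2/\varepsilon)^{4n}$. Summing the minimum of this quantity and $1$ over $k\ge0$ gives (3.4). □

One step of inverse iteration from a random vector turns an accurate shift into an accurate eigenpair; see [12]. This gives a stopping test that costs one extra solve per step and leaves the iteration unchanged.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, the following hold. The implied constants are absolute.*

*(a) Let $b$ be Gaussian and independent of $x_0$. Stop at the first $k$ for which $\mu_k\in\Lambda$ or $z=R(\mu_k)b$ satisfies $\|(\mu_kI-A)z\|\le\varepsilon\|z\|$. The expected number of steps is $O(n\log(2n/\varepsilon))$.*

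*(b) The expected number of steps until $\operatorname{dist}(\mu_k,\Lambda)\le\varepsilon$ is $O(n^2\log(3/\varepsilon))$.*

*(c) If the longest Jordan chain of $A$ has length $m$, then for almost every $x_0\in\mathbb C^n$,*

$$\limsup_{k\to\infty}\Big(\min_{j\le k}\operatorname{dist}(\mu_j,\Lambda)\Big)^{1/k}\le(p+1)^{-1/(4mn)}.$$

*Proof.* (a) Put $\varepsilon_i=2^{-i}\varepsilon/\sqrt n$ and condition on $x_0$. Let $k=K_{\varepsilon_i}$, and suppose that $\mu_k\notin\Lambda$. If $w$ is a unit left singular vector for $\sigma(\mu_k)$, then $\|R(\mu_k)b\|\ge|w^*b|/\varepsilon_i$. The test can fail at step $k$ only if $|w^*b|^2/\|b\|^2<4^{-i}/n$. This ratio has the Beta$(1,n-1)$ distribution, so failure has probability at most $4^{-i}$. The expected stopping time is therefore at most

$$\mathbb EK_{\varepsilon_0}+\sum_{i\ge0}4^{-i}\,\mathbb EK_{\varepsilon_{i+1}},$$

and (3.4) applies.

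(b) If $\sigma(\mu)\le1$, then $|\mu|\le2$ and

$$\operatorname{dist}(\mu,\Lambda)^n\le|\det(\mu I-A)|\le3^{n-1}\sigma(\mu).$$

Use (3.4) with tolerance $(\varepsilon/3)^n$.

(c) Let $(p+1)^{-1/(4n)}<\theta<1$. With $\varepsilon=\theta^k$, the bounds (3.3) are summable. By the Borel–Cantelli lemma, almost surely $\min_{j\le k}\sigma(\mu_j)\le\theta^k$ for all large $k$. The poles of $R$ have order at most $m$, so $\operatorname{dist}(\mu,\Lambda)^m\le C_A\,\sigma(\mu)$ for $|\mu|\le2$. □

*Remark.* Complex starts are needed. If $A$ is real with no real eigenvalue, and $u$, $\mu_0$ and $x_0$ are real, then all shifts are real and stay away from $\Lambda$.

## 4. Exact rates for defective eigenvalues

Let $\lambda$ be an eigenvalue of $A$ whose longest Jordan chain has length $m\ge2$, and put $d=m-1$. The number and lengths of its other chains are arbitrary. Near $\lambda$, the ratios of successive errors approximately follow a recurrence that depends only on $m$ and $p$. We first analyze this recurrence and then return to the algorithms.

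### 4.1. The limiting recurrence

For a summable sequence $w=(w_0,w_1,\dots)$, define $h_i(w)$ by

$$\sum_{i\ge0}h_i(w)z^i=\prod_j(1-w_jz)^{-p}=\exp\Big(p\sum_{l\ge1}\frac{s_lz^l}{l}\Big),\qquad s_l=\sum_jw_j^l.\tag{4.1}$$

Finite sequences are padded with zeros. Let $\Phi=h_d/h_{d-1}$. This function is homogeneous of degree one in $w$. We also regard $h_0,\dots,h_d$ as polynomials, and $\Phi$ as a rational function, in the vector of power sums $s=(s_1,\dots,s_d)$.

**Lemma 4.1.** *On nonzero, nonnegative summable sequences, $\Phi$ is positive and nondecreasing, and $\partial\Phi/\partial w_j>0$ when $w_j>0$. There is a unique $r=r_{m,p}\in(0,1)$ with*

$$\Phi(r,r^2,r^3,\dots)=1.\tag{4.2}$$

*For $p=1$, this equation is $r^{m-1}+r=1$.*

*Proof.* Let $\tilde h_i$ be the coefficients of (4.1) divided by $1-w_jz$, with $\tilde h_{-1}=0$. Then $\partial h_i/\partial w_j=p\tilde h_{i-1}$ and $h_i=\tilde h_i-w_j\tilde h_{i-1}$. Hence

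$$\frac{\partial\Phi}{\partial w_j}=p\,\frac{\tilde h_{d-1}^2-\tilde h_{d-2}\tilde h_d}{h_{d-1}^2}.$$

By the Jacobi–Trudi identity [14, Chapter I], the numerator of the fraction is the Schur function of shape $(d-1,d-1)$ in the following variables: $w_j$ repeated $p+1$ times, and every other entry repeated $p$ times. This function has nonnegative coefficients, and it is at least $w_j^{2d-2}$ because $w_j$ occurs at least twice. This proves the monotonicity.

The left side of (4.2) is therefore continuous and strictly increasing in $r$. By homogeneity it tends to $0$ as $r\to0$. It tends to infinity as $r\to1$, since

$$dh_d=p\sum_{l=1}^ds_lh_{d-l}\ge ps_1h_{d-1}.$$

For $p=1$, Euler's identity gives $h_i(r,r^2,\dots)=r^i/\prod_{l=1}^i(1-r^l)$. The left side of (4.2) is then $r/(1-r^d)$. □

Define the map $\Psi$ and the point $s^*$ by

$$\Psi(s)_l=1+\frac{s_l}{\Phi(s)^l},\qquad s_l^*=\frac1{1-r^l},\qquad 1\le l\le d.$$

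The entries of $s^*$ are the power sums of $(1,r,r^2,\dots)$. Thus $\Phi(s^*)=1/r$ and $\Psi(s^*)=s^*$.

**Lemma 4.2.** *The fixed point $s^*$ is attracting, and the orbit $s^{(k)}=\Psi^k(1,\dots,1)$ converges to it.*

*Proof.* Suppose that $\Psi'(s^*)\xi=\kappa\xi$ with $\xi\ne0$ and $|\kappa|\ge1$. With $e=-(\log\Phi)'(s^*)\xi$, this reads

$$(\kappa-r^l)\xi_l=l\,r^ls_l^*\,e.$$

It follows that $e\ne0$, and we scale $\xi$ so that $e=1$. Then

$$\xi_l=l\sum_{i\ge0}r^{li}(\kappa^{-1}+\dots+\kappa^{-i}).\tag{4.3}$$

Let $c_i$ be the value of $w_i\,\partial\log\Phi/\partial w_i$ at $w=(1,r,r^2,\dots)$. By Lemma 4.1 and homogeneity, $c_i>0$ and $\sum c_i=1$. The chain rule gives $c_i=\sum_l l\,r^{li}\,\partial_{s_l}\log\Phi(s^*)$. Applying $(\log\Phi)'(s^*)$ to (4.3) therefore yields

$$\sum_{i\ge0}c_i(1+\kappa^{-1}+\dots+\kappa^{-i})=0.$$

This excludes $\kappa=1$. Multiplication by $1-\kappa^{-1}$ gives $\sum c_i\kappa^{-i-1}=1$. As $|\kappa|\ge1$ and $c_0>0$, that identity forces $\kappa=1$. This contradiction shows that $s^*$ is attracting.

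It remains to show that a subsequence of the orbit tends to $s^*$. We adapt the proof of the discrete renewal theorem [10]. Define

$$b_0=1,\qquad b_k=\Phi(rb_{k-1},r^2b_{k-2},\dots,r^kb_0),\qquad w^{(k)}=(r^ib_{k-i}/b_k)_{0\le i\le k}.$$

By homogeneity, $w^{(k+1)}=\big(1,\ w^{(k)}/\Phi(w^{(k)})\big)$. Hence $s^{(k)}$ is the vector of power sums of $w^{(k)}$.

Monotonicity and (4.2) give, by induction,

$$\Phi(r,\dots,r^k)\min_{j<k}b_j\le b_k\le1.$$

The factors $\Phi(r,\dots,r^k)$ lie in $(0,1]$ and equal $1-O(r^k)$. Their product is positive, so $\inf b_k>0$.

Let $\beta_0=\limsup b_k$. Choose a subsequence along which $b_k\to\beta_0$ and, for each $i\ge1$, $b_{k-i}$ has a limit $\beta_i\in(0,\beta_0]$. Dominated convergence gives

$$\beta_0=\Phi(r\beta_1,r^2\beta_2,\dots).$$

By strict monotonicity and (4.2), every $\beta_i$ equals $\beta_0$. Along this subsequence, $w^{(k)}\to(1,r,r^2,\dots)$ in $\ell^1$, and so $s^{(k)}\to s^*$. □

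### 4.2. Newton's method and Rayleigh quotient iterations

Let $P$ be the spectral projector of $\lambda$. We assume that

$$v=(A-\lambda I)^dPx_0\ne0,$$

which holds for $x_0$ outside a proper subspace. Then $v$ is an eigenvector belonging to a longest chain. We measure the quality of a shift by

$$\vartheta(\mu)=|\mu-\lambda|+\sum_{i=1}^d|\mu-\lambda|^i\,\frac{\|(A-\lambda I)^{d-i}x_0\|}{\|v\|}.$$

**Theorem 4.3.** *Let $0<\gamma\le1/2$. There is $\vartheta_*>0$, depending only on $A$, $\lambda$ and $\gamma$, with the following property. Suppose that $v\ne0$, $\mu_0\ne\lambda$ and $\vartheta(\mu_0)\le\vartheta_*$. Consider one of these methods:*

1. *iteration (2.2) with nonzero $y_k$ satisfying $|y_k^*v|\ge\gamma\|y_k\|\|v\|$, which includes Newton's method when $u$ satisfies this inequality ($p=1$);*
2. *RQI ($p=1$);*
3. *the two-sided RQI with $|u^*v|\ge\gamma\|u\|\|v\|$ ($p=2$).*

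*Then all iterates are defined, and*

$$\lim_{k\to\infty}\frac{\mu_{k+1}-\lambda}{\mu_k-\lambda}=r_{m,p},\qquad \sin\angle(x_k,v)=O(|\mu_k-\lambda|).$$

*Proof.* Translate so that $\lambda=0$. Let $t^{(k)}$ be the vector of the first $d$ power sums of $(\mu_k/\mu_j)_{0\le j\le k}$. Then

$$t^{(0)}=(1,\dots,1),\qquad t_l^{(k+1)}=1+(\mu_{k+1}/\mu_k)^l\,t_l^{(k)}.\tag{4.4}$$

We first estimate one step. The polynomials $h_d$ and $h_{d-1}$ are positive on the compact set $\mathcal K=\{s^*,s^{(0)},s^{(1)},\dots\}$. Suppose that $t^{(k)}$ lies in a small fixed neighborhood of $\mathcal K$, and that $\mu_0,\dots,\mu_k$ are nonzero with $\vartheta(\mu_j)$ small. Put $Z_k=\prod_{j=0}^k(\mu_jR(\mu_j))^p$. Since $A^{d+1}P=0$, (4.1) gives

$$Z_kP=\sum_{i=0}^dh_i(t^{(k)})\,\mu_k^{-i}A^iP.$$

Also $\|\mu_jR(\mu_j)(I-P)\|\le C|\mu_j|\le1$, so $\|Z_k(I-P)\|\le C|\mu_k|$. Hence $z_k=\mu_k^dZ_kx_0$ satisfies

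$$\begin{aligned}z_k&=h_d(t^{(k)})\,v+O\big(\vartheta(\mu_k)\|v\|\big),\\ Az_k&=\mu_k\Big(h_{d-1}(t^{(k)})\,v+O\big(\vartheta(\mu_k)\|v\|\big)\Big),\end{aligned}\tag{4.5}$$

with constants independent of $k$ and of the start.

In the three cases, $\mu_{k+1}=y^*Az_k/y^*z_k$ with $y=y_{k+1}$, $y=z_k$ and $y=u$, respectively. Each choice satisfies $|y^*v|\ge\gamma\|y\|\|v\|$; for RQI this follows from (4.5). Using (4.4), we obtain

$$\frac{\mu_{k+1}}{\mu_k}=\frac1{\Phi(t^{(k)})}+O(\vartheta(\mu_k)),\qquad t^{(k+1)}=\Psi(t^{(k)})+O(\vartheta(\mu_k)).\tag{4.6}$$

In particular, $\mu_{k+1}$ is defined and nonzero.

Now fix $\theta\in(r,1)$. By Lemma 4.2, there are $k_0$ and an arbitrarily small $\alpha>0$ such that $|1/\Phi(t)|+\alpha\le\theta$ whenever $k\ge k_0$ and $\|t-s^{(k)}\|\le\alpha$. Assume inductively that

$$\|t^{(j)}-s^{(j)}\|\le\alpha\quad(j\le k),\qquad \Big|\frac{\mu_{j+1}}{\mu_j}-\frac1{\Phi(t^{(j)})}\Big|\le\alpha\quad(j<k).$$

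Then $|\mu_j|\le C\theta^j|\mu_0|$ and $\vartheta(\mu_j)\le C'\theta^j\vartheta_*$ for $j\le k$, with constants independent of $k$. If $\vartheta_*$ is small enough, (4.6) holds for all these $j$. Together with Lemma 2.1, it gives the induction hypothesis for $k+1$.

The errors in (4.6) therefore tend to zero. By Lemma 2.1, $t^{(k)}\to s^*$, and so $\mu_{k+1}/\mu_k\to r$.

For the angle, note that in all three cases $x_{k+1}$ is parallel to the vector $z_k$ formed with exponent $1$ in place of $p$. The corresponding polynomial $h_d$ is positive at $s^*$. The first line of (4.5) then gives $\sin\angle(x_{k+1},v)=O(|\mu_k|)=O(|\mu_{k+1}|)$. □

*Remark.* The quantity $\vartheta(\mu_0)$ is small in two natural situations. In the first, $x_0$ is any fixed vector with $v\ne0$, and $\mu_0$ is close enough to $\lambda$. In the second, $m\ge3$, $0<|\mu_0-\lambda|\le\varepsilon$ and $x_0=v_0+\varepsilon w$. Here $v_0$ is any eigenvector for $\lambda$, and $w$ is fixed with $(A-\lambda I)^dPw\ne0$. Then $\vartheta(\mu_0)=O(\varepsilon)$.

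For matrices, the theorem thus proves the selection of a longest chain suggested in [20, Section 4.7]. In the first situation it also covers a mixture of chains of lengths one and two, which was left open there.

### 4.3. Examples and a lower bound

The first ratios are

$$r_{2,1}=\frac12,\qquad r_{3,1}=\frac{\sqrt5-1}2,\qquad r_{2,2}=\frac13,\qquad r_{3,2}=\frac{\sqrt{33}-3}6.$$

For $m\ge3$, the number $r_{m,1}$ is irrational. It is therefore none of the ratios $j/(j+1)$ given by the theorem of [8] used in [20].

Taking logarithms in $r^{m-1}=1-r$ gives

$$\log(1/r_{m,1})\sim\frac{\log m}m\qquad(m\to\infty).$$

Let $A$ be the nilpotent Jordan block of order $n$, let $u$ be its eigenvector, and let $x_0$ be Gaussian. For a sufficiently small fixed $\mu_0\ne0$, Theorem 4.3 applies with probability at least $1/2$. On that event, Newton's method needs

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/r_{n,1})}\qquad(\varepsilon\to0)$$

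steps to reach $|\mu_k|\le\varepsilon$. Hence the factor $n^2$ in Corollary 3.5(b) cannot be replaced by $o(n/\log n)$.

## 5. Defective eigenvalues of nonlinear problems

Theorem 3.4 does not extend to Newton's method applied directly to a nonlinear $T$. Already for $n=1$, the polynomial $\mu^3-2\mu+2$ has the attracting Newton cycle $\{0,1\}$. We now show that Theorem 4.3 does not extend either.

### 5.1. A reduced form of the Newton step

Let $\lambda=0$ be an eigenvalue of $T$ with a single Jordan chain, of length $m\ge3$. Write $T(\mu)=\sum_jT_j\mu^j$. Let $v$ and $\psi$ be right and left eigenvectors, assume $u^*v=1$, and choose $b$ with $\psi^*b=1$. We use a bordered matrix, as in [19]. It is invertible near $0$, and we write

$$\begin{bmatrix}T(\mu)&b\\u^*&0\end{bmatrix}^{-1}=\begin{bmatrix}G(\mu)&\varphi(\mu)\\ \zeta(\mu)&-f(\mu)\end{bmatrix}.$$

The blocks satisfy

$$T\varphi=fb,\quad u^*\varphi=1,\quad \zeta T=fu^*,\quad \zeta b=1,\quad GT=I-\varphi u^*,\quad Gb=0.$$

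By Cramer's rule, $f(\mu)=a\mu^m(1+O(\mu))$ with $a\ne0$. Moreover, $\zeta(0)=\psi^*$ and

$$\varphi(\mu)=v+\mu v_1+\mu^2v_2+\cdots,$$

where $v,v_1,v_2$ begin the Jordan chain normalized by $u^*v_1=u^*v_2=0$. In particular,

$$\psi^*T_1v=0,\qquad \psi^*T_1v_1=-\psi^*T_2v.\tag{5.1}$$

Differentiating $T\varphi=fb$ gives $\zeta T'\varphi=f'$ and $GT'\varphi=-\varphi'$.

Write a Newton iterate as $x=\varphi(\mu)+\eta$, and the next as $\mu^+=\mu-\delta$, $x^+=\varphi(\mu^+)+\eta^+$. Multiplying (2.1) by $\zeta$ and by $G$, we find

$$\delta=\frac{f(\mu)}{f'(\mu)+\zeta(\mu)T'(\mu)\eta},\qquad x^+=\varphi(\mu)-\delta\varphi'(\mu)+\delta\,G(\mu)T'(\mu)\eta.\tag{5.2}$$

The step is defined exactly when this denominator is nonzero. Taylor's formula then gives

$$\eta^+=-\delta^2v_2+O\big(|\delta|^2(|\mu|+|\delta|)+|\delta|\,\|\eta\|\big).\tag{5.3}$$

The behavior of the iteration depends on the number

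$$c=-\psi^*T_1v_2/a.$$

We consider starts with $u^*x_0=1$, $\mu_0\ne0$ and

$$|\psi^*T_1x_0+\mu_0\psi^*T_2v|\ge\gamma\big(\|x_0-v\|+|\mu_0|\big)\tag{5.4}$$

for a fixed $\gamma>0$. If $c\ne0$, the left side is the modulus of a nonzero linear form in $(\mu_0,x_0-v)$. Condition (5.4) then excludes only a cone about a hyperplane, whose relative volume tends to zero with $\gamma$.

### 5.2. Alternation and repulsion

**Theorem 5.1.** *In the setting of Section 5.1, consider starts satisfying (5.4) with $|\mu_0|$ sufficiently small.*

*(a) If $m\ge4$ and $c\ne0$, Newton's method converges to $(0,v)$. The ratio $\mu_{k+1}/\mu_k$ tends to $1$ along even $k$ and to $1-1/m$ along odd $k$.*

*(b) If $m=3$ and $c$ is sufficiently close to $-21/2$, there is $\varrho>0$, independent of the start, such that some iterate has $|\mu_k|>\varrho$.*

*(c) If $m=3$ and $\psi^*T''(0)v\ne0$, then the hypothesis of (b) holds for a nonempty open set of normalization vectors $u$.*

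*Proof.* Put $\Delta=\|x_0-v\|+|\mu_0|$, so that $\|\eta_0\|=O(\Delta)$. By (5.1), the first denominator in (5.2) is

$$\psi^*T_1x_0+\mu_0\psi^*T_2v+O(|\mu_0|\Delta).$$

Hence $\delta_0=O(|\mu_0|^m/\Delta)$, and (5.3) gives

$$\mu_1=\mu_0(1+O(\mu_0)),\qquad \eta_1=O(|\mu_1|^m).\tag{5.5}$$

(a) Suppose that $\mu\ne0$ is small and $\|\eta\|\le|\mu|^{m-1/2}$. Then

$$\delta=\frac\mu m\big(1+O(|\mu|^{1/2})\big),\qquad \eta^+=-\delta^2(v_2+O(\mu)).$$

Since $f'=O(\mu^3)$, the next denominator is $ac\delta^2(1+O(\mu))$. Thus

$$\delta^+=O(|\mu|^{m-2}),\qquad \eta^{++}=O(|\mu|^{2m-4}+|\mu|^m)=O(|\mu|^m).$$

After two steps the supposition holds again, and $\mu$ has been multiplied by $1-1/m+O(|\mu|^{1/2})$. Induction from (5.5) proves (a).

(b) Put $w=\eta/\mu^2$ and $\beta=2+\psi^*T_1w/a$. As long as $w$ is bounded and $\beta$ stays away from $0$ and $-1$, (5.2) and (5.3) give

$$\frac{\mu^+}\mu=\frac\beta{1+\beta}+O(\mu),\qquad w^+=-\frac{v_2}{\beta^2}+O(\mu),\qquad \beta^+=H_c(\beta)+O(\mu),\tag{5.6}$$

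where $H_c(\beta)=2+c/\beta^2$. By (5.5), $w_1=O(\mu_0)$ and $\beta_1=2+O(\mu_0)$.

For $c=-21/2$, the map $H_c$ sends each of the following intervals into the next:

$$[1.96,\,2]\to[-0.734,\,-0.625]\to[-24.9,\,-17.4]\to[1.965,\,1.984].$$

Since $|H_c'(\beta)|=21/|\beta|^3$, the derivative of the third iterate on the first interval has modulus at most

$$\Big(\frac{21}{1.96\cdot0.625\cdot17.4}\Big)^3=\Big(\frac{21}{21.315}\Big)^3<1.$$

The orbit of $2$ therefore converges to an attracting cycle of period three, and it stays away from $0$ and $-1$.

As $H_c(1.984)<-2/3$, the three points of the cycle lie in $(1,2)$, $(-1,-2/3)$ and $(-\infty,-1)$. At these points, $|\beta/(1+\beta)|$ exceeds $1/2$, $2$ and $1$, respectively. Its product over the cycle thus exceeds one. All these properties persist for complex $c$ near $-21/2$.

Take $\varrho$ small, and suppose that $|\mu_k|$ never exceeds $\varrho$. By induction, Lemma 2.1 and (5.6) show that all steps are defined, that $\mu_k\ne0$, that $w_k$ is bounded, and that $\beta_k$ stays close to the orbit of $2$. Then $|\mu_{k+3}/\mu_k|$ exceeds a fixed number greater than one for all large $k$. This contradicts $|\mu_k|\le\varrho$.

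(c) For $m=3$ we have $a=\psi^*(T_1v_2+T_2v_1+T_3v)$. By (5.1) and the hypothesis, $v$ and $v_1$ are linearly independent. Given $s\in\mathbb C$, we can therefore choose $\tilde u$ with $\tilde u^*v=1$ and $\tilde u^*(v_1+sv)=0$. The chain normalized by $\tilde u$ is

$$v,\qquad v_1+sv,\qquad v_2+sv_1+s'v$$

for some $s'$. By (5.1), $a$ is unchanged and $c$ increases by $s\,\psi^*T_2v/a$. So $c$ takes every complex value as the normalization varies, and it depends continuously on $u$. □

For example, take $u=e_1$ and

$$T(\mu)=\begin{bmatrix}-21\mu^2&21\mu-19\mu^2\\-\mu-\mu^2&1\end{bmatrix}.$$

With $b=\psi=e_1$, we have $\varphi(\mu)=(1,\ \mu+\mu^2)^T$, $f(\mu)=2\mu^3-19\mu^4$ and $c=-21/2$. The triple eigenvalue $0$ repels Newton's method in the sense of part (b). The leading coefficient is nonsingular, so Theorem 4.3 applies to the companion matrix. Under its conditions, the same eigenvalue is then approached with ratio $(\sqrt5-1)/2$.

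*Remark.* The reduction to a scalar map and the divergence mechanism in (b) are those found by Griewank and Osborne [11] for irregular singular roots of general systems. Part (c) shows that this mechanism occurs, for suitable $u$, at every single chain of length three with $\psi^*T''(\lambda)v\ne0$. The linear convergence described in [20, Section 4.1] therefore cannot hold for all defective eigenvalues and normalizations.

## 6. Conclusion

From a Gaussian complex start, Newton's method and the two-sided RQI produce a shift with backward error $\varepsilon$ in $O(n\log(2n/\varepsilon))$ steps on average, for every matrix of norm at most one. Degeneracy of the spectrum has no effect on this bound. It does determine the local rate: under the starting conditions of Theorem 4.3, the ratio for each method depends only on the length of the longest Jordan chain. Both statements can fail when Newton's method is applied directly to a nonlinear problem.

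We have not determined whether the full sequence of shifts converges from almost every start for every defective matrix. We also do not know whether the factor $n$ in (3.4) is necessary, or whether a comparable bound holds in floating-point arithmetic.
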